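# Network HEAVY Model with Many More Assets than Days: Dependent Shocks and Asset-Specific Intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-maximum likelihood estimator (QMLE) of the network HEAVY model is known to be asymptotically normal when the number $N$ of assets is fixed, their innovations are independent, and the number $T$ of days grows. This paper establishes asymptotic normality, with consistent standard errors, whenever $\log N=o(T)$. The innovations may be strongly dependent across assets, the network may contain hubs, and the realized measures may have infinite variance. For independent innovations, the original QMLE keeps its limit law if and only if $N=o(T)$, and a logarithmic burn-in removes this restriction. Our condition on the network is shown to be necessary for the rate $\sqrt{NT}$ on undirected graphs. Finally, every asset is given its own unknown intercepts. A two-step estimator with recursively balanced weights has no incidental parameter bias in the whole range $\log N=o(T)$, and it loses no first-order precision.

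*MSC classification:* 62M10, 62F12, 62P20

## 1 Introduction

Models for daily volatility began with the ARCH model of Engle (1982) and the GARCH model of Bollerslev (1986), which are driven by squared returns. Realized measures computed from intraday prices give a much less noisy signal. Shephard and Sheppard (2010) built the HEAVY model on them, and Noureldin, Shephard and Sheppard (2012) gave a multivariate version.

For a large market, an observed network keeps the number of parameters small. Zhu et al. (2017) used this device for autoregressions, and Zhou et al. (2020) for GARCH models. Yuan, Li and Wang (2022), hereafter YLW, introduced the network HEAVY (NHEAVY) model. Their Theorem 1 states that the QMLE is consistent and $\sqrt{NT}$-asymptotically normal as $T\to\infty$. There $N$ is fixed, the innovations are independent across assets, and all assets share the same intercepts.

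Growing $N$ has been studied in related models. Armillotta and Fokianos (2023) treat nonlinear network autoregressions, which have no latent recursion. The closest network result is that of Pan and Pan (2024) for threshold network GARCH. It uses independent innovations, network weights that decay with a distance between nodes, and $N=o(T)$. Song (2026) recovers an unknown volatility network when $N^2\log^2T=o(T)$. GARCH panels with asset-specific intercepts and no network were studied by Pakel, Shephard and Sheppard (2011), and Pakel (2019) reduces the leading bias under cross-sectional dependence. The closest panel result is that of Su and Zhu (2024). For independent units and bounded $N/T$, they find and correct the biases caused by the intercepts and by the initial values.

The present results go further in three ways. First, Theorem 1 covers $\log N=o(T)$ and cross-sectional dependence of any strength. It needs no metric on the nodes, no bound on column sums of the weight matrix, and only uniformly integrable squared innovations. Nonsingularity of the information matrix is proved, not assumed. Secondly, Theorem 2 shows that $N=o(T)$ is necessary for the estimator of YLW, and that our network condition cannot be dropped. Thirdly, Theorem 3 handles $2N$ unknown intercepts when $\log N=o(T)$, and no bias has to be estimated.

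Several ingredients are borrowed. Discarding initial observations is common practice, and summing scores over assets before estimating their variance follows Driscoll and Kraay (1998). The bounds on logarithmic derivatives follow Francq and Zakoïan (2004). The coupling is in the spirit of Wu (2005), and the drift argument in that of Meyn and Tweedie (1993). Removing an intercept by predictable weights that sum to zero is the principle behind the forward deviations of Arellano and Bover (1995). Deshpande et al. (2018) construct predictable weights recursively for adaptive linear regression.

Section 2 describes the model. Section 3 treats the QMLE, Section 4 treats asset-specific intercepts, and Section 5 concludes. The proofs are in the Appendix.

## 2 Network HEAVY model

All limits are taken as $T\to\infty$. The number of assets $N\ge2$, the network and the law of the innovations may depend on $T$. Let $W=(w_{ij})$ be a nonnegative $N\times N$ matrix with zero diagonal and row sums at most one. YLW take $w_{ij}=a_{ij}/d_i$, where $A=(a_{ij})$ is an adjacency matrix and $d_i=\sum_ja_{ij}$.

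Let $r_{it}$ be the return and $X_{it}$ the realized measure of asset $i$ on day $t$, and put $Z_{it}=\sum_jw_{ij}X_{jt}$. The model is
$$r_{it}^2=h_{it}\varepsilon_{it},\qquad h_{it}=\omega_i+\alpha X_{i,t-1}+\lambda Z_{i,t-1}+\beta h_{i,t-1},\tag{2.1}$$
$$X_{it}=\mu_{it}\varepsilon^R_{it},\qquad \mu_{it}=\omega_{Ri}+\alpha_RX_{i,t-1}+\lambda_RZ_{i,t-1}+\beta_R\mu_{i,t-1}.\tag{2.2}$$
Collect the $2N$ innovations of day $t$ in $\eta_t$, and let $\mathcal F_t=\sigma(\eta_s:s\le t)$. Dropping the index $i$ denotes the vector over assets. We observe days $1,\dots,T$ of the stationary solution given by
$$\mu_t=\sum_{k\ge0}G_{t-1}\cdots G_{t-k}\,\omega_R,\qquad G_t=(\alpha_RI+\lambda_RW)\,\mathrm{diag}(\varepsilon^R_t)+\beta_RI.\tag{2.3}$$
Lemma 1 shows that the series converges.

We say that the intercepts are *common* if $\omega_i$ and $\omega_{Ri}$ do not depend on $i$. This is the setting of YLW's theorem. Their targeting parameterization gives each asset its own unconditional means, and so corresponds to asset-specific intercepts.

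Both equations have the same form, so we state each definition once. Let $(Y_{it},h_{it},e_{it})$ stand for either $(r_{it}^2,h_{it},\varepsilon_{it})$ or $(X_{it},\mu_{it},\varepsilon^R_{it})$, and put $\xi_{it}=e_{it}-1$. When both equations appear, an index $R$ marks the second. Write $\psi=(\alpha,\lambda,\beta)^\top$ and $\phi=(\omega,\psi^\top)^\top$. The true value for asset $i$ is $\phi_{0i}=(\omega_{0i},\psi_0^\top)^\top$. Define
$$f_{it}(\psi)=\sum_{k\ge0}\beta^k(\alpha X_{i,t-1-k}+\lambda Z_{i,t-1-k}),\qquad h_{it}(\phi)=\frac{\omega}{1-\beta}+f_{it}(\psi),$$
so that $h_{it}=h_{it}(\phi_{0i})$. Restricting the sum to $k\le t-2$ gives the observable versions $\tilde f_{it}(\psi)$ and $\tilde h_{it}(\phi)=\omega/(1-\beta)+\tilde f_{it}(\psi)$.

## 3 Quasi-maximum likelihood estimation

For $t\ge2$ let
$$\hat h_{it}(\phi)=\omega+\alpha X_{i,t-1}+\lambda Z_{i,t-1}+\beta\hat h_{i,t-1}(\phi),\qquad \hat\ell_{it}(\phi)=\log\hat h_{it}(\phi)+\frac{Y_{it}}{\hat h_{it}(\phi)}.$$
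The starting values $\hat h_{i1}\ge0$ may be any random variables that are free of $\phi$ and uniformly bounded in $L^p$ for some $p>1$. By Lemma 1 this includes the choice of YLW,
$$\hat h_{i1}=T^{-1/2}\sum_{t=1}^{\lfloor\sqrt T\rfloor}Y_{it}.\tag{3.1}$$
For a burn-in length $b\ge1$, put $n=T-b$ and
$$\hat\phi=\arg\min_{\phi\in\Phi}\sum_{t=b+1}^T\sum_{i=1}^N\hat\ell_{it}(\phi),\qquad \hat\theta=(\hat\phi^\top,\hat\phi_R^\top)^\top.$$
The estimator of YLW is the case $b=1$ with (3.1).

**Assumption 1.** $\Phi=[\omega_-,\omega_+]\times\Psi$ is a compact box in $(0,\infty)^3\times(0,1)$. The true slopes $\psi_0,\psi_{R0}$ are fixed interior points of $\Psi$, and $\alpha_{R0}+\lambda_{R0}+\beta_{R0}<1$. All true intercepts lie in $[\omega_-,\omega_+]$. In Theorems 1 and 2, the common intercepts are fixed interior points.

**Assumption 2.**

(i) The $\eta_t$ are i.i.d. over $t$. Their entries are nonnegative with mean one, and the squared entries are uniformly integrable over all entries and all $T$.

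(ii) The smallest eigenvalue of $\Gamma=\mathrm{Cov}(\varepsilon_t^R)$ is bounded away from zero.

(iii) The numbers $\nu=\nu_T\in[1,N]$ are such that $\{v^\top(\eta_t-\mathbf 1)\}^2/\nu$ is uniformly integrable over all $|v|\le1$ and all $T$.

**Assumption 3.** $\liminf N^{-1}\sum_i\tau_i>0$, where $\tau_i=\inf\{y^\top\Gamma y:\ y_j\ge w_{ij}\text{ for all }j\}$.

**Remark 1.** Assumption 2(iii) only measures the strength of dependence. It always holds with $\nu=N$, because $\{v^\top(\eta_t-\mathbf 1)\}^2/N$ is at most twice an average of uniformly integrable variables.

If the assets form independent groups of size at most $k$, it holds with $\nu=k$. Indeed, $v^\top(\eta_t-\mathbf 1)/\sqrt k$ is then a combination of independent centered variables with uniformly integrable squares, and the coefficient vector has norm at most one. Truncating these variables splits the sum into a part with bounded fourth moment and a part with small variance.

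**Remark 2.** Suppose $w_{ij}=a_{ij}/d_i$. Then $\tau_i\ge c/d_i$, so Assumption 3 holds if a positive fraction of the assets have a positive, bounded number of neighbors. Hubs are allowed.

If all entries of $\Gamma$ exceed a positive constant, as with a market-wide shock, then Assumption 3 holds for every network without isolated nodes. This includes the dense sector networks that motivate YLW.

Let $g_{it}=\partial_\phi\log h_{it}(\phi_{0i})$, and define
$$\mathcal I=\frac1N\sum_i\begin{pmatrix}\mathrm E g_{it}g_{it}^\top&0\\0&\mathrm E g^R_{it}g_{it}^{R\top}\end{pmatrix},\qquad \mathcal J=\frac1{N\nu}\mathrm{Cov}\left\{\sum_i\begin{pmatrix}g_{it}(\varepsilon_{it}-1)\\ g^R_{it}(\varepsilon^R_{it}-1)\end{pmatrix}\right\},\qquad\Sigma=\mathcal I^{-1}\mathcal J\mathcal I^{-1}.\tag{3.2}$$
These matrices depend on $T$ and need not converge. We write $\zeta_T\rightsquigarrow N(0,\Sigma)$ if $\Sigma$ is bounded and $\zeta_T$ converges in law to $N(0,\Sigma_\infty)$ along every subsequence on which $\Sigma\to\Sigma_\infty$.

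Let $\hat L_t(\theta)=\sum_i\{\hat\ell_{it}(\phi)+\hat\ell^R_{it}(\phi_R)\}$, and set
$$\hat H=\sum_{t>b}\partial^2\hat L_t(\hat\theta),\qquad \hat V=\hat H^{-1}\Big\{\sum_{t>b}\partial\hat L_t(\hat\theta)\,\partial\hat L_t(\hat\theta)^\top\Big\}\hat H^{-1}.$$
Computing $\hat V$ does not require knowledge of $\nu$.

**Theorem 1.** *Let the intercepts be common, let Assumptions 1–3 hold, and let $n\to\infty$. Then the eigenvalues of $\mathcal I$ are eventually bounded away from zero and infinity, and $\hat\theta\to\theta_0$ in probability, however fast $N$ grows. Suppose also that*
$$\frac{N\beta_*^{\,b}}{\nu n}\to0,\qquad\text{where }\beta_*=\max(\beta_0,\beta_{R0}).\tag{3.3}$$
*Then*
$$\sqrt{Nn/\nu}\,(\hat\theta-\theta_0)\rightsquigarrow N(0,\Sigma),\qquad (Nn/\nu)\hat V-\Sigma\stackrel{p}{\to}0.$$

Let $\beta_+$ be the largest value of $\beta$ in $\Phi$. The choice $b=\lceil\log N/\log(1/\beta_+)\rceil$ satisfies (3.3) whenever $n\to\infty$. Thus $N$ may grow exponentially in $T$, and $n/T\to1$ if $\log N=o(T)$.

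**Remark 3.** The $t$-statistic for $v^\top\theta$ based on $\hat V$ is asymptotically standard normal whenever $v^\top\Sigma v$ stays away from zero. If $\nu$ is bounded and $\mathrm{Cov}(\eta_t)\succeq cI$, then $\mathcal J\succeq(c/\nu)\mathcal I$, and so $\hat V^{-1/2}(\hat\theta-\theta_0)\to N(0,I_8)$ in law. Under the market-wide shock of Remark 2, with $\nu=N$, the diagonal entry of $\mathcal J$ for $\omega_R$ stays away from zero. The rate of $\hat\theta$ is then exactly $\sqrt n$.

By the *independent case* we mean that the pairs $(\varepsilon_{it},\varepsilon^R_{it})$ are i.i.d. over $i$ and $t$, with a fixed law whose marginals have mean one and positive finite variances. This is how YLW's Assumption 2 is used in their proof. Our Assumption 2 then holds with $\nu=1$, and (3.2) is their covariance matrix. Their limit law is the case of Theorem 1 with a fixed network and $b=1$. In the independent case with $w_{ij}=a_{ij}/d_i$, Assumption 3 says exactly that $\liminf N^{-1}\sum_id_i^{-1}>0$.

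**Theorem 2.** *Consider the independent case with common intercepts, under Assumption 1.*

*(i) Let Assumption 3 hold, let $b=1$, and use (3.1). Then $\sqrt{NT}(\hat\theta-\theta_0)\rightsquigarrow N(0,\Sigma)$ if and only if $N=o(T)$. Along a subsequence on which $N/T$ has a positive finite limit, every limit law has nonzero mean. Along a subsequence on which $N/T\to\infty$, the sequence is not tight.*

*(ii) Let $w_{ij}=a_{ij}/d_i$, with $A$ symmetric, all $d_i\ge1$, and $N^{-1}\sum_id_i^{-1}\to0$. Let the variables $r_{it}/\sqrt{h_{it}}$ be i.i.d. standard normal and independent of all $\varepsilon^R_{js}$. Then there are parameters $\theta_T\to\theta_0$ with $\sqrt{NT}\,|\lambda_T-\lambda_0|\to\infty$ such that the total variation distance between the laws of the data under $\theta_T$ and $\theta_0$ tends to zero. In particular, no estimator is $\sqrt{NT}$-consistent under both.*

## 4 Two-step estimation with asset-specific intercepts

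Now let all $2N$ intercepts be unknown. Estimating them typically biases the slopes by order $1/T$, which dominates $(NT)^{-1/2}$ once $N\gg T$. We avoid this by an estimating equation whose weights have three properties:

- They are predictable, so the noise term is a martingale.
- For each asset they sum to zero up to an exponentially small error, so the intercept drops out.
- They converge to the weights of the profile quasi-score, so no precision is lost.

Choose integers $L<m$ and a gain $\gamma>0$ with
$$m/T\to0,\qquad L/m\to0,\qquad\gamma\to0,\qquad\gamma L/\log(NT)\to\infty.\tag{4.1}$$
This is possible whenever $\log N=o(T)$: with $\Lambda=T/\log(NT)$, take $m=\lfloor T\Lambda^{-1/4}\rfloor$, $L=\lfloor T\Lambda^{-1/2}\rfloor$ and $\gamma=\Lambda^{-1/4}$. Put $K=\lfloor T/m\rfloor-1$, and form the blocks $B_j=\{jm+1,\dots,(j+1)m\}$ for $j=1,\dots,K$.

*First step.* With $\hat h_{i1}=\omega_-$, let $(\bar\omega_1,\dots,\bar\omega_N,\bar\psi)$ minimize $\sum_i\sum_{t=2}^m\hat\ell_{it}(\omega_i,\psi)$ over $[\omega_-,\omega_+]^N\times\Psi$. For $t>m$ put
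$$\bar h_{it}=\tilde h_{it}(\bar\omega_i,\bar\psi),\qquad\bar x_{it}=\partial_\psi\tilde f_{it}(\bar\psi).$$

*Second step.* Let $\chi_t=0$ on the last $L$ days of each block, and $\chi_t=1$ on the other days. Separately in each block, start from $\bar\pi_{it}=0$ on its first day and compute
$$z_{it}=\frac{\chi_t\bar x_{it}-\bar\pi_{it}}{\bar h_{it}^2},\qquad\bar\pi_{i,t+1}=\bar\pi_{it}+\gamma z_{it}.\tag{4.2}$$
Thus $\bar\pi_{it}/\gamma$ is the running total of the weights. While $\chi_t=1$, $\bar\pi_{it}$ learns the correct centering of $\bar x_{it}$. In the last $L$ days it is driven back to zero. Define
$$U_j(\psi)=\sum_{t\in B_j}\sum_iz_{it}\{Y_{it}-\tilde f_{it}(\psi)\},\qquad U=\sum_{j=1}^KU_j.$$
Let $\hat\psi$ be a zero of $U$ in $\Psi$ nearest to $\bar\psi$, and put $\hat\psi=\bar\psi$ if there is none. Stack the two equations, write $\vartheta=(\psi^\top,\psi_R^\top)^\top$, and let
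$$\hat V^\circ=(\partial U)^{-1}\Big(\sum_jU_jU_j^\top\Big)(\partial U)^{-\top},\quad\text{evaluated at }\hat\vartheta.$$

To describe the limit, put
$$x_{it}=\partial_\psi f_{it}(\psi_0),\qquad\pi_i=\frac{\mathrm E(x_{it}/h_{it}^2)}{\mathrm E(1/h_{it}^2)},\qquad g^\circ_{it}=\frac{x_{it}-\pi_i}{h_{it}}.$$
Define $\mathcal I^\circ,\mathcal J^\circ,\Sigma^\circ$ by (3.2) with $g^\circ$ in place of $g$.

**Theorem 3.** *Let Assumptions 1–3 and (4.1) hold, with arbitrary intercepts in $[\omega_-,\omega_+]$. Then the eigenvalues of $\mathcal I^\circ$ are eventually bounded away from zero and infinity, and*
$$\sqrt{NT/\nu}\,(\hat\vartheta-\vartheta_0)\rightsquigarrow N(0,\Sigma^\circ),\qquad(NT/\nu)\hat V^\circ-\Sigma^\circ\stackrel{p}{\to}0.$$
*If $\nu$ is bounded and $\mathrm{Cov}(\eta_t)\succeq cI$, then $(\hat V^\circ)^{-1/2}(\hat\vartheta-\vartheta_0)\to N(0,I_6)$ in law.*

The vector $g^\circ_{it}$ is the residual of the $L^2$ projection of $\partial_\psi\log h_{it}$ on $\partial_\omega\log h_{it}$. By partitioned inversion, $\Sigma^\circ$ is therefore the usual fixed-$N$ sandwich covariance of the slopes when the QMLE estimates them jointly with all intercepts.

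## 5 Conclusion

Normal approximations for the NHEAVY model remain available with far more assets than days, with dependent shocks, and with asset-specific intercepts. The original QMLE must be modified once $N$ is comparable to $T$. The results are asymptotic, and we have not examined the tuning constants in finite samples. Consistency is proved in probability, since the model changes with $T$. We do not treat fixed $T$, and we do not derive the slower limit theory in the setting of Theorem 2(ii).

## Appendix

The positive constants $c,C$ may change from line to line and do not depend on $T$, $i$ or $t$. We write $\|\cdot\|_r$ for the $L^r$ norm and $\partial^j$ for a derivative of order $j$. Unmarked suprema are over $\Phi$. Assumptions 1 and 2 are in force throughout. Among the lemmas, only Lemmas 4 and 5 use Assumption 3.

Consider a family of stationary sequences $V_t=F(\eta_t,\eta_{t-1},\dots)$, indexed by $T$ and possibly by $i$ and $\phi$. Let $V_t^{[M]}$ be obtained by replacing $\eta_{t-k}$, $k>M$, with independent copies. Call the family *local* if it is tight and $V_t-V_t^{[M]}\to0$ in probability as $M\to\infty$, uniformly over the family. Continuous functions of finitely many local families are local, by uniform continuity on compact sets.

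**Lemma 1.** *(i) For some $p\in(1,2)$, the variables $X_{it},Z_{it},Y_{it},h_{it}$ are bounded in $L^p$. They are local, and so are the $\partial^jh_{it}(\phi)$, $j\le3$.*

*(ii) If a local family is uniformly integrable, then $\mathrm E|n^{-1}\sum_{t=1}^nV_t-\mathrm EV_1|\to0$ as $n\to\infty$, uniformly over the family.*

*Proof.* (i) By interpolation, $\|\varepsilon^R_{it}\|_p\le\|\varepsilon_{it}^R\|_2^{2-2/p}$. Hence
$$\rho_p=(\alpha_{R0}+\lambda_{R0}+\beta_{R0})\sup_{T,i}\|\varepsilon^R_{it}\|_p<1$$
for $p$ close to one. If the vector $y$ is independent of $\eta_t$, Minkowski's inequality gives $\max_i\|(G_ty)_i\|_p\le\rho_p\max_i\|y_i\|_p$. So the entries of the $k$-th term of (2.3) have $L^p$ norm at most $C\rho_p^k$. That term depends only on $\eta_{t-1},\dots,\eta_{t-k}$. Thus $\|X_{it}\|_p\le C$ and $\|X_{it}-X_{it}^{[M]}\|_p\le C\rho_p^M$, and the same holds for $Z_{it}$.

Each $\partial^jh_{it}(\phi)$ is an affine function of lags of $X_{it}$ and $Z_{it}$, with coefficients $O\{(1+k)^j\beta_+^k\}$ at lag $k$. Also $e_{it}$ is independent of $h_{it}$. The remaining claims follow.

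(ii) By truncation we may assume that the family is bounded. Then $V_t$ is uniformly close in $L^1$ to $\mathrm E(V_t\mid\eta_t,\dots,\eta_{t-M})$ for large $M$. The latter sequence is $M$-dependent, so its average has variance $O(M/n)$. ∎

We decrease $p$ if necessary, so that the starting values are also bounded in $L^p$.

**Lemma 2.** *Let $t\ge2$, and let $F$ and $F'$ be any of the functions $h_{it}(\cdot)$, $\tilde h_{it}(\cdot)$, $\hat h_{it}(\cdot)$. Then $F\ge\omega_-$, and for $j\le3$:*

*(i) $\|\sup|\partial^jF|\|_p\le C$, and $\|\sup|\partial^jF|/F\|_r\le C_r$ for every $1\le r<\infty$;*

*(ii) $\|\sup|\partial^j(F-F')|\|_p\le Ct^j\beta_+^t$;*

*(iii) for some $\delta_0>0$, the supremum of $F(\phi)/F(\phi')$ over $\phi,\phi'\in\Phi$ with $|\beta-\beta_0|,|\beta'-\beta_0|\le\delta_0$ is bounded in $L^8$.*

*Proof.* Each function has the form
$$F=\sum_{k\ge0}\beta^k(\omega y_{0k}+\alpha y_{1k}+\lambda y_{2k}+y_{3k}),$$
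where $y_{00}=1$ and the coefficients are nonnegative and bounded in $L^p$. Put $y_k=\sum_{l=0}^3y_{lk}$. Then $|\partial^jF|\le C\sum_k(1+k)^j\beta^ky_k$, which gives the first bound in (i). The three series agree for $k\le t-2$, which gives (ii).

Next, $F\ge c(1+\beta^ky_k)$ for every $k$, and $u/(1+u)\le u^{1/r}$ for $u\ge0$. Therefore
$$\frac{|\partial^jF|}{F}\le C\sum_k(1+k)^j\beta_+^{k/r}y_k^{1/r},\qquad\frac{F(\phi)}{F(\phi')}\le C\sum_k(\beta/\beta')^k\beta_+^{k/8}y_k^{1/8}.$$
Since $\|y_k^{1/r}\|_r\le C$, the first inequality completes (i). The second gives (iii) once $\beta_+^{1/8}(\beta_0+\delta_0)/(\beta_0-\delta_0)<1$. ∎

Let $\ell_{it}(\phi)=\log h_{it}(\phi)+Y_{it}/h_{it}(\phi)$ and $R_{it}=\partial\ell_{it}(\phi_{0i})-\partial\hat\ell_{it}(\phi_{0i})$. Then
$$-\partial\hat\ell_{it}(\phi_{0i})=g_{it}\xi_{it}+R_{it}.\tag{A1}$$

**Lemma 3.** *There is $q\in(1,p)$ such that:*

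*(i) $\sup|\partial^j\ell_{it}|$ and $\sup|\partial^j\hat\ell_{it}|$ are bounded in $L^q$ for $j\le3$;*

*(ii) for $j\le2$, $\mathrm E\sup|n^{-1}\sum_{t=b+1}^{b+n}\partial^j\hat\ell_{it}-\mathrm E\,\partial^j\ell_{i1}|\to0$ as $n\to\infty$, uniformly in $T$, $i$ and $b\ge1$;*

*(iii) $\|R_{it}\|_q\le C\beta_0^{t/2}$.*

*Proof.* (i) In the notation of Lemma 2, the loss is bounded in absolute value by $C(1+Y_{it}+F)$. Its derivatives are bounded by $C(1+Y_{it})$ times a polynomial in the ratios $|\partial^kF|/F$. Apply Hölder's inequality.

(ii) By Lemma 2, $\sup|\partial^j\hat\ell_{it}-\partial^j\ell_{it}|\to0$ in probability as $t\to\infty$, uniformly in $T$ and $i$. By (i) this also holds in $L^1$, so we may replace $\hat\ell$ by $\ell$. Lemma 1(ii) gives convergence on any finite net of $\Phi$. The bound in (i) on derivatives of order $j+1$ extends it to $\Phi$.

(iii) Let $D(\phi)=\hat h_{it}(\phi)-h_{it}(\phi)=\beta^{t-1}\{\hat h_{i1}-h_{i1}(\phi)\}$ and $\hat g_{it}=\partial\log\hat h_{it}$. At $\phi_{0i}$,
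$$R_{it}=\{-e_{it}D\,\hat g_{it}+\xi_{it}(\partial D-Dg_{it})\}/\hat h_{it}.$$
Fix $\kappa\in(1/2,p/2)$. Using $\hat h_{it}\ge\omega_-+\beta_0^{t-1}\hat h_{i1}$ and $u/(1+u)\le u^\kappa$, we get
$$|R_{it}|\le Ct\,(1+|g_{it}|+|\hat g_{it}|)(1+e_{it})\big\{\beta_0^{\kappa t}\hat h_{i1}^\kappa+\beta_0^t(h_{i1}+|\partial h_{i1}|)\big\}.$$
The product $(1+e_{it})\hat h_{i1}^\kappa$ has a bounded moment of order greater than one, because $1/2+\kappa/p<1$. The product $(1+e_{it})(h_{i1}+|\partial h_{i1}|)$ is bounded in $L^p$, by independence. Finally, $g_{it}$ and $\hat g_{it}$ are bounded in every $L^r$, and $t\beta_0^{\kappa t}\le C\beta_0^{t/2}$. ∎

Since $\tau_i\le C$, Assumption 3 gives $\tau>0$ such that $\mathcal G=\{i:\tau_i\ge\tau\}$ has at least $cN$ elements for large $T$. Put
$$Q_i(\phi)=\mathrm E\ell_{it}(\phi)-\mathrm E\ell_{it}(\phi_{0i})=\mathrm E\Big\{\frac{h_{it}}{h_{it}(\phi)}-1-\log\frac{h_{it}}{h_{it}(\phi)}\Big\}\ge0.$$

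**Lemma 4.** *(i) $\mathrm Eg_{it}g_{it}^\top\succeq cI$ for $i\in\mathcal G$.*

*(ii) For every $\delta>0$ there is $\delta'>0$, free of $T$ and $i$, such that $Q_i(\phi)\ge\delta'$ in each of the following cases: (a) $i\in\mathcal G$ and $|\phi-\phi_{0i}|\ge\delta$; (b) $|\psi-\psi_0|\le\delta'$ and $|\omega-\omega_{0i}|\ge\delta$.*

*Proof.* We begin with an anti-concentration bound. Given $C_0,c_0>0$, there is $c_1>0$ such that
$$\sum_j|y_j|\le C_0\ \text{ and }\ y^\top\Gamma y\ge c_0\quad\Longrightarrow\quad\inf_{s\in\mathbb R}P(|y^\top\varepsilon^R_t-s|\ge c_1)\ge c_1.\tag{A2}$$
Otherwise $y^\top\varepsilon^R_t-s\to0$ in probability along some sequence of $(T,y,s)$. The variables $(y^\top\varepsilon_t^R)^2$ are uniformly integrable by convexity. So $s$ is bounded and the convergence holds in $L^2$, which contradicts $y^\top\Gamma y\ge c_0$.

Let $\zeta_{it}=(1,X_{it},Z_{it},h_{it})^\top$. We claim that, along any sequence of $(T,i,v)$ with $i\in\mathcal G$ and $v$ bounded,
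$$v^\top\zeta_{it}\stackrel p\to0\quad\Longrightarrow\quad v\to0.\tag{A3}$$
Given $\mathcal F_{t-1}$, the variable $v^\top\zeta_{it}$ is a constant plus $y^\top\varepsilon_t^R$, where $y_i=v_2\mu_{it}$ and $y_j=v_3w_{ij}\mu_{jt}$ for $j\ne i$. With probability at least $1/2$ we have $\mu_{it}+\sum_jw_{ij}\mu_{jt}\le C$. On that event $\sum_j|y_j|\le C$, and $\sigma=(y^\top\Gamma y)^{1/2}$ satisfies
$$\sigma\ge c|v_2|,\qquad\sigma\ge\omega_-\tau^{1/2}|v_3|-C|v_2|.$$
The first bound uses Assumption 2(ii). The second uses $\mu_{jt}\ge\omega_-$, the definition of $\tau_i$ and the triangle inequality. Hence $\sigma\ge c(|v_2|+|v_3|)$, and (A2) forces $v_2,v_3\to0$.

By tightness, $v_1+v_4h_{it}\to0$ in probability. But $h_{it}=\phi_{0i}^\top\zeta_{i,t-1}$, so the same argument on day $t-1$ gives $v_4\alpha_0\to0$. Then $v_1\to0$ as well, and (A3) is proved.

If (i) fails, there are unit vectors $v$ with $v^\top g_{it}\to0$ in probability along a sequence. By tightness, $v^\top\partial h_{it}\to0$ too. Now $\partial h_{i,t+1}-\beta_0\partial h_{it}=\zeta_{it}$, so stationarity and (A3) give a contradiction.

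For (ii), suppose that $Q_i(\phi)\to0$ along a sequence. Then $D_t=h_{it}(\phi)-h_{it}\to0$ in probability, and so
$$(\phi-\phi_{0i})^\top\zeta_{it}=D_{t+1}-\beta D_t\stackrel p\to0.$$
If $i\in\mathcal G$, (A3) gives $\phi-\phi_{0i}\to0$. If $i$ is arbitrary and $\psi\to\psi_0$, tightness gives $\omega-\omega_{0i}\to0$. This proves (a) and (b). ∎

**Lemma 5.** *Let $n\to\infty$, and let $(\check\omega_1,\dots,\check\omega_N,\check\psi)$ minimize $\sum_i\sum_{t=b+1}^{b+n}\hat\ell_{it}(\omega_i,\psi)$ over a compact subset of $[\omega_-,\omega_+]^N\times\Psi$ that contains the true value. Then $\check\psi\to\psi_0$ and $N^{-1}\sum_i|\check\omega_i-\omega_{0i}|\to0$ in probability.*

*Proof.* By the minimizing property and Lemma 3(ii),
$$\frac1N\sum_iQ_i(\check\omega_i,\check\psi)\le\frac2N\sum_i\sup\Big|\frac1n\sum_t\hat\ell_{it}-\mathrm E\ell_{i1}\Big|\stackrel p\to0.$$
Since $|\mathcal G|\ge cN$, case (a) of Lemma 4(ii) gives $\check\psi\to\psi_0$. Case (b) then shows that, for every $\delta>0$, the fraction of assets with $|\check\omega_i-\omega_{0i}|\ge\delta$ tends to zero in probability. ∎

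For any $\mathcal F_{t-1}$-measurable $y_{it}$, Assumption 2(iii) gives
$$\mathrm E\Big|(N\nu)^{-1/2}\sum_iy_{it}\xi_{it}\Big|^2\le\frac CN\sum_i\mathrm E|y_{it}|^2.\tag{A4}$$

**Lemma 6.** *For each equation, let $y_{it}$ be local, $\mathcal F_{t-1}$-measurable and bounded in $L^4$. Let $s_t$ stack the two vectors $(N\nu)^{-1/2}\sum_iy_{it}\xi_{it}$, and put $J=\mathrm Es_ts_t^\top$. Split $n=Km$ consecutive days into $K\to\infty$ blocks of length $m\ge1$, and let $S_j$ be the sum of $s_t$ over block $j$. Then*
$$n^{-1/2}\sum_ts_t\rightsquigarrow N(0,J),\qquad n^{-1}\sum_jS_jS_j^\top-J\stackrel p\to0.$$

*Proof.* Each coordinate of $s_t$ has the form $a_t\,v_t^\top(\eta_t-\mathbf 1)/\sqrt\nu$, where $a_t$ and $v_t$ are predictable, $|v_t|\le1$ and $\|a_t\|_4\le C$. Condition on $\mathcal F_{t-1}$ and treat the event that $|a_t|$ is large separately. Assumption 2(iii) then shows that $|s_t|^2$ is uniformly integrable. By (A4) applied to $y_{it}-y_{it}^{[M]}$, the family $s_t$ is local. Hence Lemma 1(ii) gives $n^{-1}\sum_ts_ts_t^\top-J\to0$ in $L^1$. Uniform integrability also gives $\mathrm E\max_t|s_t|^2/n\to0$.

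The row sums of a martingale difference array converge in law to $N(0,\sigma^2)$ if the largest term tends to zero in $L^2$ and the sum of squares tends to $\sigma^2$ in probability (McLeish, 1974). With the Cramér–Wold device, this proves the first claim.

It remains to show that $\Delta=n^{-1}(\sum_jS_jS_j^\top-\sum_ts_ts_t^\top)\to0$. Truncate $s_t$ and subtract the conditional mean. For any $\delta\in(0,1)$, this gives uniformly bounded martingale differences within $\delta$ of $s_t$ in $L^2$. By orthogonality and the Cauchy–Schwarz inequality, the replacement changes $\Delta$ by at most $C\delta$ in $L^1$. For bounded differences, $n\Delta$ is a sum of $n$ martingale differences, each with second moment at most $C_\delta m$. Thus $\mathrm E|\Delta|^2\le C_\delta/K\to0$. ∎

We shall also use the following bound. If $E_1,\dots,E_K\ge0$ are bounded in $L^q$ with $1<q\le2$, and $K\to\infty$, then
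$$K^{-2}\sum_jE_j^2\le K^{-2}\Big(\sum_jE_j^q\Big)^{2/q}=O_p(K^{2/q-2})=o_p(1).\tag{A5}$$

### Proof of Theorem 1

The eigenvalue bounds follow from Lemmas 2(i) and 4(i). Consistency is Lemma 5 under the constraint $\omega_1=\dots=\omega_N$.

The function $\mathrm E\,\partial^2\ell_{it}(\phi)$ is uniformly Lipschitz and equals $\mathrm Eg_{it}g_{it}^\top$ at $\phi_0$. Let $H^*$ be the average of $(Nn)^{-1}\sum_{t>b}\partial^2\hat L_t$ over the segment from $\theta_0$ to $\hat\theta$. By Lemma 3(ii) and consistency, both $H^*$ and $\hat H/(Nn)$ equal $\mathcal I+o_p(1)$.

Let $s_t$ be as in Lemma 6 with $y_{it}=g_{it}$, and stack $R_{it}$ over the two equations. With probability tending to one, the first-order condition and (A1) give
$$H^*\sqrt{Nn/\nu}\,(\hat\theta-\theta_0)=n^{-1/2}\sum_{t>b}s_t+(N\nu n)^{-1/2}\sum_{t>b}\sum_iR_{it}.\tag{A6}$$
So far (3.3) has not been used. By Lemma 3(iii) and (3.3),
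$$(N\nu n)^{-1/2}\sum_{t>b}\sum_i\mathrm E|R_{it}|\le C\{N\beta_*^b/(\nu n)\}^{1/2}\to0.\tag{A7}$$
Lemma 6 with $m=1$ now gives the limit law.

Put $\hat s_t=-(N\nu)^{-1/2}\partial\hat L_t(\hat\theta)$ and $E_t=N^{-1}\sup_\theta|\partial^2\hat L_t|$. The $E_t$ are bounded in $L^q$, and
$$|\hat s_t-s_t|\le(N\nu)^{-1/2}\sum_i|R_{it}|+\sqrt{N/\nu}\,|\hat\theta-\theta_0|\,E_t.$$
Here $\sqrt{N/\nu}\,|\hat\theta-\theta_0|=O_p(n^{-1/2})$. By (A5) and (A7), $n^{-1}\sum_t|\hat s_t-s_t|^2\to0$ in probability. Hence $n^{-1}\sum_t\hat s_t\hat s_t^\top=\mathcal J+o_p(1)$ by Lemma 6, and the claim about $\hat V$ follows. ∎

### Proof of Theorem 2

(i) Sufficiency follows from Theorem 1. For the other claims, consider either equation and put $\Delta=N^{-1}\sum_i\sum_{t=2}^TR_{it}$. By Lemma 3(iii), $\Delta$ is bounded in $L^q$. We show that its $\omega$-coordinate satisfies
$$\limsup\mathrm E\Delta_\omega<0.\tag{A8}$$

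Let $h^*_{it}$ and $R^*_{it}$ denote $\hat h_{it}(\phi_0)$ and $R_{it}$ computed from the deterministic starting value $\mathrm Eh_{i1}$. By Lemma 1(ii), the starting value (3.1) differs from $\mathrm Eh_{i1}$ by $o_p(1)$, uniformly in $i$. So $R_{it}-R^*_{it}\to0$ in probability for each fixed $t$, uniformly in $i$. Lemma 3(iii) then gives $\max_i\sum_t\mathrm E|R_{it}-R^*_{it}|\to0$.

Now $h^*_{it}$ is predictable, and $h_{it}-h^*_{it}=\beta_0^{t-1}(h_{i1}-\mathrm Eh_{i1})$. Therefore
$$\mathrm ER^*_{it,\omega}=\Big(\sum_{k=0}^{t-2}\beta_0^k\Big)\beta_0^{t-1}\,\mathrm{Cov}\{h_{i1},(h^*_{it})^{-2}\}.$$
By (2.3), both $h_{i1}$ and $h^*_{it}$ are nondecreasing functions of the independent variables $\varepsilon^R_{js}$. Harris's (1960) inequality states that two nondecreasing functions of independent variables have nonnegative covariance. It extends to countably many variables by martingale convergence, when one function is integrable and the other bounded. Hence every covariance above is nonpositive.

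For $t=2$, write $F=h_{i1}$ and $G=(h^*_{i2})^{-2}$. Let $F',G'$ be their values when $\varepsilon^R_{i0}$ is replaced by an independent copy $\varepsilon'$. Condition on all the other variables, and apply Harris's inequality to the conditional means. This gives
$$\mathrm{Cov}(F,G)\le\tfrac12\mathrm E(F-F')(G-G'),$$
and the product on the right is never positive.

For small $\delta$ and large $C$, the event $\{\varepsilon^R_{i0}-\varepsilon'\ge\delta,\ \varepsilon^R_{i1}\ge1,\ h^*_{i2}\le C\}$ has probability at least $c$. On this event $F-F'\ge\alpha_0\omega_-\delta$, and the replacement lowers $h^*_{i2}$ by at least $\alpha_0\alpha_{R0}\omega_-\delta$. So $G-G'\le-c$ there. Thus $\mathrm{Cov}(F,G)\le-c$, which proves (A8).

With $b=\nu=1$, the right side of (A6) for this equation is $n^{-1/2}\sum_ts_t+\sqrt{N/n}\,\Delta$. If $N/T$ has a positive finite limit, this vector is uniformly integrable, and the mean of its $\omega$-coordinate is eventually below a negative constant. Passing to a further subsequence on which $\mathcal I$ converges shows that every limit law of the estimator has nonzero mean. If $N/T\to\infty$, tightness would force $\Delta\to0$ in probability, hence in $L^1$. This contradicts (A8).

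(ii) Here $\mu_*=\mathrm EX_{it}$ does not depend on $i$ or $T$. Put $u_t=X_t-\mu_t$ and $B=(\alpha_{R0}+\beta_{R0})I+\lambda_{R0}W$. Iterating (2.2) gives
$$Z_t-\mu_*\mathbf 1=Wu_t+\sum_{k\ge1}WB^{k-1}(\alpha_{R0}I+\lambda_{R0}W)u_{t-k}=\sum_{k\ge0}\sum_{l\ge1}c_{kl}W^lu_{t-k},$$
where the $c_{kl}\ge0$ are summable and free of $T$. Conditional Jensen's inequality and $p<2$ give
$$\mathrm E|(W^lu_t)_i|^p\le C\,\mathrm E\Big\{\sum_j(W^l)_{ij}^2\mu_{jt}^2\Big\}^{p/2}\le C\sum_j(W^l)_{ij}^p\le C\max_j(W^l)_{ij}^{p-1}.$$

Let $D=\mathrm{diag}(d_i)$ and $y=D^{-1/2}\mathbf 1$. The matrix $S=D^{-1/2}AD^{-1/2}$ is symmetric and similar to $W$, so its operator norm is one. Hence
$$\sum_i\max_j(W^l)_{ij}\le\mathbf 1^\top W^{l-1}D^{-1}\mathbf 1=y^\top S^{l-1}y\le\sum_id_i^{-1}.$$
Put $\varrho=(N^{-1}\sum_id_i^{-1})^{1-1/p}$, so that $N^{-1/2}\le\varrho\to0$. By Jensen's inequality, $N^{-1}\sum_i\mathrm E|Z_{it}-\mu_*|\le C\varrho$.

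Let $\delta=(NT)^{-1/2}\varrho^{-1/4}$, which tends to zero. Obtain $\theta_T$ by changing $(\omega_0,\lambda_0)$ in (2.1) to $(\omega_0-\mu_*\delta,\lambda_0+\delta)$. The law of the realized measures does not change. The variance $h_{it}$ becomes $h_{it}+\delta v_{it}$, where
$$v_{it}=\sum_{k\ge0}\beta_0^k(Z_{i,t-1-k}-\mu_*),\qquad|v_{it}|\le Ch_{it}.$$
Given the entire path of the realized measures, the returns are independent and Gaussian. The Kullback–Leibler divergence between the two laws of the data is therefore at most
$$C\delta^2\sum_{i,t}\mathrm E(v_{it}/h_{it})^2\le C\delta^2\sum_{i,t}\mathrm E|v_{it}|\le C\delta^2NT\varrho=C\varrho^{1/2}\to0.$$
Pinsker's inequality completes the proof. ∎

### Proof of Theorem 3

We have $|\pi_i|\le C$, because $\mathrm Eh_{it}^{-2}\ge(\mathrm Eh_{it})^{-2}\ge c$. So $g^\circ_{it}$ and $z^\circ_{it}=g^\circ_{it}/h_{it}$ are local and bounded in every $L^r$, and $\mathrm Ez^\circ_{it}=0$. For each $v\in\mathbb R^3$ there is a constant $v_0$ with $v^\top g^\circ_{it}=(v_0,v^\top)g_{it}$. Lemma 4(i) then gives the eigenvalue bounds.

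The derivatives of $\tilde f_{it}$ are nonnegative and dominated by those of $\tilde h_{it}$, so Lemma 2 controls them. In particular $\bar x_{it}/\bar h_{it}$ is bounded in every $L^r$.

Put $n=Km$, so that $n/T\to1$. Take $T$ so large that $1/T\le\gamma\le\min(1,\omega_-^2)$. We often omit the index $i$. For $s>m$ define
$$P_{s,t}=\prod_{u=s}^t(1-\gamma/\bar h_u^2)\in[0,1],$$
where an empty product equals one.

*Step 1: the recursion contracts.* We show that, for every $1\le r<\infty$,
$$\|P_{s,s+k-1}\|_r\le Ce^{-c\gamma k/r}.\tag{A9}$$
Let $H_{it}=\sum_{k\ge0}\beta_+^k(X_{i,t-1-k}+Z_{i,t-1-k})$. Whatever the first-step estimates are, $\bar h_{it}\le C(1+H_{it})$. The vector $\sigma_t=(\mu_t^\top,H_t^\top)^\top$ is $\mathcal F_{t-1}$-measurable, and
$$\mathrm E(\sigma_{t+1}\mid\mathcal F_{t-1})=\begin{pmatrix}\omega_R\\0\end{pmatrix}+\mathcal M\sigma_t,\qquad\mathcal M=\begin{pmatrix}(\alpha_{R0}+\beta_{R0})I+\lambda_{R0}W&0\\I+W&\beta_+I\end{pmatrix}.$$
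The row sums of $\mathcal M^k$ are at most $C(k+1)\rho_0^k$, where $\rho_0=\max(\alpha_{R0}+\lambda_{R0}+\beta_{R0},\beta_+)$. Fix $\rho_0<\rho<\rho_1<1$ and put
$$V_t=1+\sum_{k\ge0}\rho^{-k}(\mathcal M^k\sigma_t)_{N+i}.$$
Then $V_t\ge1+H_{it}$, $\mathrm EV_t\le C$, and $\mathrm E(V_{t+1}\mid\mathcal F_{t-1})\le\rho V_t+C$. So there are constants $C_0,C_1>1$ such that this conditional mean is at most $\rho_1V_t$ when $V_t>C_0$, and at most $C_1V_t$ always.

Let $n_k$ count the days $t\in\{s,\dots,s+k-1\}$ with $V_t\le C_0$. Then $V_{s+k}\,\rho_1^{-(k-n_k)}C_1^{-n_k}$ is a supermartingale in $k$. Since $V_{s+k}\ge1$, Markov's inequality gives
$$P(n_k\le\delta k)\le C\{\rho_1(C_1/\rho_1)^\delta\}^k\le Ce^{-ck}$$
for a small fixed $\delta>0$. When $n_k>\delta k$, we have $P_{s,s+k-1}\le e^{-c\gamma\delta k}$. This proves (A9) for $r=1$. The general case follows because the product lies in $[0,1]$.

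*Step 2: the weights balance.* In a block with first day $t_0$, (4.2) gives
$$\bar\pi_{t+1}=\gamma\sum_{s=t_0}^tP_{s+1,t}\,\chi_s\bar x_s/\bar h_s^2.$$
By (A9) and Hölder's inequality, $\bar\pi_t$ is bounded in every $L^r$. Hence so are $z_t$ and $z_t\bar h_t$.

The value of $\bar\pi$ after the last update of block $j$ equals $\gamma\sum_{t\in B_j}z_t$. It also equals $P_{t_1,t_1+L-1}\bar\pi_{t_1}$, where $t_1$ is the first of the last $L$ days. Therefore
$$\mathrm E\Big|\sum_{t\in B_j}z_{it}\Big|\le CTe^{-c\gamma L}.\tag{A10}$$

*Step 3: the weights converge.* In this step the index $i$ is drawn uniformly from $\{1,\dots,N\}$, independently of the data. Probabilities and norms include this draw. All earlier bounds remain valid, since they are uniform in $i$.

By Lemma 5, $(\bar\omega_i,\bar\psi)-\phi_{0i}\to0$ in probability. By Lemma 2, $\bar h_t-h_t\to0$ and $\bar x_t-x_t\to0$ in probability, uniformly in $t>m$. Put $\bar z_t=(\bar x_t-\pi)/\bar h_t^2$. Since fourth moments are bounded, $\sup_{t>m}\|\bar z_t-z_t^\circ\|_2\to0$.

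For $t_0\le t<t_1$, the recursion gives
$$\bar\pi_{t+1}-\pi=-P_{t_0,t}\,\pi+\gamma\sum_{s=t_0}^tP_{s+1,t}\,\bar z_s.\tag{A11}$$
By (A9), replacing $\bar z_s$ by $z^\circ_s$ changes the right side by $o(1)$ in $L^1$, uniformly in $t$. Put $\mathcal S_{u}=\sum_{s=u}^tz_s^\circ$. Since $P_{u+1,t}-P_{u,t}=\gamma P_{u+1,t}/\bar h_u^2$, summation by parts yields
$$\gamma\sum_{s=t_0}^tP_{s+1,t}z^\circ_s=\gamma P_{t_0,t}\,\mathcal S_{t_0}+\gamma^2\sum_{u=t_0}^tP_{u+1,t}\,\mathcal S_u/\bar h_u^2.$$
By Lemma 1(ii) and the bounded fourth moments, for each $\delta>0$ we have $\|\mathcal S_u\|_2\le C_\delta+\delta(t-u+1)$. With (A9), the $L^1$ norm of the last display is at most
$$C\gamma\sup_{k\ge1}e^{-c\gamma k}(C_\delta+\delta k)+C\gamma^2\sum_{k\ge1}e^{-c\gamma k}(C_\delta+\delta k)\le C(\gamma C_\delta+\delta).$$
As $\gamma\to0$ and $\delta$ is arbitrary, this norm tends to zero uniformly.

Call a day *regular* if it is among neither the first $L$ nor the last $L$ days of its block. By (A9), (A11) and $\gamma L\to\infty$, we have $\bar\pi_t-\pi\to0$ in $L^1$, uniformly over regular days. Hence
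$$z_{it}-z^\circ_{it}\stackrel p\to0\quad\text{uniformly over regular days.}\tag{A12}$$
The other days form a fraction $2L/m\to0$.

*Step 4: the estimating function at the true value.* Write $\tilde h_{it}=\tilde h_{it}(\phi_{0i})$. Since $h_{it}=\tilde h_{it}+\beta_0^{t-1}f_{i1}(\psi_0)$,
$$Y_{it}-\tilde f_{it}(\psi_0)=\tilde h_{it}\xi_{it}+\frac{\omega_{0i}}{1-\beta_0}+\beta_0^{t-1}f_{i1}(\psi_0)\,e_{it}.$$
The weight $z_{it}$ is $\mathcal F_{t-1}$-measurable, so $\mathrm E|z_{it}f_{i1}e_{it}|=\mathrm E|z_{it}f_{i1}|\le C$. By (A10) and (4.1),
$$\sum_j\mathrm E\Big|U_j(\psi_0)-\sum_{t\in B_j}\sum_iz_{it}\tilde h_{it}\xi_{it}\Big|\le CNT\,(Te^{-c\gamma L}+\beta_0^m)\to0.\tag{A13}$$

The event $\mathcal E=\{|\bar\beta-\beta_0|\le\delta_0\}$ belongs to $\mathcal F_m$, and its probability tends to one. By Step 2 and Lemma 2(iii), the variables
$$1_{\mathcal E}\,z_{it}\tilde h_{it}=(z_{it}\bar h_{it})\cdot1_{\mathcal E}\,\tilde h_{it}/\bar h_{it}$$
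are bounded in $L^4$. Together with (A12) and Lemma 2(ii), this gives
$$(Nn)^{-1}\sum_{i,t}\mathrm E|1_{\mathcal E}z_{it}\tilde h_{it}-g^\circ_{it}|^2\to0.$$
By (A4), the martingale differences $D_t=(N\nu)^{-1/2}\sum_i(1_{\mathcal E}z_{it}\tilde h_{it}-g^\circ_{it})\xi_{it}$ satisfy $\sum_t\mathrm E|D_t|^2=o(n)$. By orthogonality, both $\mathrm E|\sum_tD_t|^2$ and $\sum_j\mathrm E|\sum_{t\in B_j}D_t|^2$ are $o(n)$.

Now stack the two equations. Lemma 6 with $y_{it}=g^\circ_{it}$, combined with (A13), gives
$$\frac{U(\vartheta_0)}{\sqrt{N\nu n}}\rightsquigarrow N(0,\mathcal J^\circ),\qquad\frac1{N\nu n}\sum_jU_j(\vartheta_0)U_j(\vartheta_0)^\top-\mathcal J^\circ\stackrel p\to0.\tag{A14}$$

*Step 5: linearization.* Let $E_j$ be the sum over the two equations of
$$(Nm)^{-1}\sum_{t\in B_j}\sum_i|z_{it}|\sup(|\partial\tilde f_{it}|+|\partial^2\tilde f_{it}|).$$
The $E_j$ are bounded in $L^q$. Thus $\partial U/(Nn)$ is Lipschitz with an $O_p(1)$ constant.

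For one equation, (A12), Lemma 2(ii), uniform integrability and Lemma 1(ii) give
$$-\frac{\partial U(\psi_0)}{Nn}=\frac1{Nn}\sum_{i,t}z_{it}\,\partial\tilde f_{it}(\psi_0)^\top=\frac1N\sum_i\mathrm Ez^\circ_{it}x_{it}^\top+o_p(1).$$
Since $\mathrm Ez^\circ_{it}=0$, we have $\mathrm Ez^\circ_{it}x_{it}^\top=\mathrm Eg^\circ_{it}g_{it}^{\circ\top}$. Hence, for the stacked equations, $-\partial U/(Nn)=\mathcal I^\circ+o_p(1)$ uniformly on any shrinking neighborhood of $\vartheta_0$.

By (A14) and $\nu\le N$, we have $U(\vartheta_0)/(Nn)=O_p(n^{-1/2})$. With probability tending to one, the map $\vartheta\mapsto\vartheta+(\mathcal I^\circ)^{-1}U(\vartheta)/(Nn)$ is therefore a contraction of the ball $|\vartheta-\vartheta_0|\le n^{-1/4}$ into itself. So $U$ has a zero in that ball. The first-step slopes are consistent, hence so is the nearest zero $\hat\vartheta$. Expanding $U(\hat\vartheta)=0$ gives
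$$\{\mathcal I^\circ+o_p(1)\}\sqrt{Nn/\nu}\,(\hat\vartheta-\vartheta_0)=U(\vartheta_0)/\sqrt{N\nu n},$$
and (A14) yields the limit law.

Finally, $|U_j(\hat\vartheta)-U_j(\vartheta_0)|\le CNmE_j|\hat\vartheta-\vartheta_0|$. By (A5),
$$\frac1{N\nu n}\sum_j|U_j(\hat\vartheta)-U_j(\vartheta_0)|^2=O_p\Big(K^{-2}\sum_jE_j^2\Big)=o_p(1).$$
With (A14), this proves $(NT/\nu)\hat V^\circ-\Sigma^\circ\to0$ in probability. If $\mathrm{Cov}(\eta_t)\succeq cI$, then $\mathcal J^\circ\succeq(c/\nu)\mathcal I^\circ$, which gives the last assertion. ∎
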